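\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Renyi}{R\'{e}nyi}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Hall}{\mathcal{H}_{\mathrm{all}}}
\newcommand{\GenGap}{\mathrm{GenGap}}
\newcommand{\Opt}{\mathrm{OptGap}}
\newcommand{\DI}{\mathrm{DI}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

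\title{Overfitting has an exact limit: the optimal model-independent\\
generalization gap bound based on \Renyi{} entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can a learning machine overfit, if all we know is the \Renyi{} entropy of its data?
Suzuki and Wang bounded the generalization gap of deterministic symmetric algorithms in terms of this entropy. Known estimates for the empirical distribution give better rates, but they do not identify the best possible bound. This paper identifies it. For each order $\alpha\in[0,1)$ we give a bound that holds for every algorithm, every data length $n$, every failure probability $\delta$, and every distribution whose $\alpha$-\Renyi{} entropy is at most $H$. It is optimal up to a factor $1-O(e^{-(1-\alpha)H/4})$, uniformly in $n$ and in $\delta\le1/2$. We also derive closed forms, which change character at $\alpha=1/2$. In particular, for fixed $\delta$, the data length that is necessary and sufficient for a small gap $\varepsilon$ is asymptotically $e^H/(2\pi\varepsilon^2)$ when $\alpha<1/2$, and $(1-\alpha)e^{H-1}\varepsilon^{-1/(1-\alpha)}$ when $\alpha\ge1/2$. Finally, a no-free-lunch theorem with the exact constant shows that, for $\alpha\ge1/2$ and many labels, every interpolating classifier attains the entropy term of our bound in the worst case.
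\end{abstract}

% =========================================================
\section{Introduction}

Large machine learning models can fit arbitrary labels, and yet they generalize on real data \citep{zhang}. A bound that looks only at the model cannot account for both facts. How much generalization is then guaranteed by the data distribution alone?

\citet{sw} proposed to answer this question through the \Renyi{} entropy $H_\alpha(Q)$ of the distribution $Q$ on a countable data space. Put $\kappa^*=\min_{\alpha\in[0,1]}n^\alpha e^{(1-\alpha)H_\alpha(Q)}$. For a loss with values in $[0,1]$, their main theorem states that, with probability at least $1-\delta_1-\delta_2-\delta_3$, the generalization gap of a deterministic symmetric algorithm is at most
\begin{equation}\label{eq:SW}
\sqrt{\frac{\bigl(\kappa^*+\sqrt{\frac n2\ln\frac2{\delta_3}}\bigr)\bigl(3\ln n+\ln(2\pi)+\ln\frac1{\delta_2}\bigr)+\ln\frac1{\delta_1}}{2n}} .
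\end{equation}
So the entropy limits overfitting. The position of the limit is a separate question. For given $\alpha$, entropy level, data length and confidence, there is a smallest valid bound. Neither \eqref{eq:SW} nor the sharper inequalities reviewed in Section~\ref{sec:related} determine it.

This paper \textbf{determines the smallest valid bound, with a relative error that is exponentially small in the entropy}. The result assumes no relation between the data length, the entropy and the confidence level. The contributions are as follows.
\begin{enumerate}[label=(\arabic*)]
\item We give a \Renyi{} entropy bound for all algorithms, including stochastic and non-symmetric ones, together with a matching lower bound (Theorem~\ref{thm:main}).
\item We give closed forms (Theorem~\ref{thm:closed}) and the exact leading term of the required data length (Corollary~\ref{cor:length}).
\item For each individual distribution $Q$, we determine the best bound up to an additive error $O\bigl(\sqrt{(1+e^{-H_\infty(Q)}\ln(1/\delta))/n}\bigr)$ (Theorem~\ref{thm:each}).
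\item We prove a \Renyi{} entropy no-free-lunch theorem with the exact constant (Theorem~\ref{thm:nfl}).
\end{enumerate}

\section{Related work}\label{sec:related}

It is classical that the gap of every hypothesis is at most the total variation distance $T_n$ between $Q$ and the empirical distribution. The strongest competitors of \eqref{eq:SW} therefore come from distribution estimation. Using the inequality of \citet{mcd}, \citet{bk} showed that, with probability at least $1-\delta$,
\begin{equation}\label{eq:BK}
T_n\le\sum_z\min\Bigl\{Q(z),\tfrac12\sqrt{Q(z)/n}\Bigr\}+\sqrt{\frac{\ln(1/\delta)}{2n}} .
\end{equation}
They also showed that the sum has the order of $\EE T_n$, up to an additive $O(n^{-1/2})$. For $\alpha\ge1/2$ the sum is at most $(e^{H_\alpha(Q)}/4n)^{1-\alpha}$. Hence \eqref{eq:BK} already removes the symmetry assumption from \eqref{eq:SW} and improves its rate, and we do not claim these two points as new. \citet{ckw} gave an empirical version of \eqref{eq:BK} and characterized the sample complexity, up to constants, by a truncated version of $e^{H_{1/2}}$. On $k$ symbols, the Bretagnolle--Huber--Carol inequality \citep[see][]{vdvw} gives $T_n\le\sqrt{(k\ln2+\ln(1/\delta))/2n}$. It was refined for unbalanced distributions by \citet{weissman}.

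Exact constants are known in particular regimes. For a fixed finite alphabet, the constant in the expectation is classical; see \citet{kamath} for the minimax version. \citet{hjw} treated the expectation under a Shannon entropy constraint. \citet{bdgv} found the large deviation exponent when $k/n\to0$. Asymptotic tail estimates for sums of functions of multinomial counts appear in \citet{hm}, \citet{gp} and \citet{mir}. To our knowledge, the optimal bound under a \Renyi{} entropy constraint of order $0<\alpha<1$ has not been determined, and even for $\alpha=0$ we know of no earlier formula shown to be exact uniformly in $n$ and $\delta$.

Several of our tools are borrowed. Poissonization and exponential change of measure are standard \citep{dz,hm}. A two-parameter Poisson Chernoff bound for count statistics is used in \citet{fast}, with a prefactor of order $\sqrt n$. We avoid that prefactor by a convexity argument closely related to the theorem of \citet{dp} on binomial convolutions of log-convex sequences. The bound $(2e\lambda)^{-1/2}$ on Poisson probabilities, which is one case of Lemma~\ref{lem:m}, is in \citet{bhj}.

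\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the main theorem and its consequences, and Section~\ref{sec:nfl} states the no-free-lunch theorem. Section~\ref{sec:limit} discusses limitations. The proofs are in the appendix.

% =========================================================
\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The data space $\cZ$ is at most countable, $Q$ is a distribution on it, and $\bm Z=(Z_1,\dots,Z_n)\sim Q^n$ with $n\ge1$. Sums over $z$ run over the support of $Q$. We write $[a]_+=\max\{a,0\}$, $\Poi_\lambda$ for the Poisson distribution with mean $\lambda$, and $\Phi$ for the standard normal distribution function.

\subsection{Generalization Gap and Its Optimal Bound}

\begin{definition}[Generalization gap]
Let $\Hall$ be a set of hypotheses, let $\ell:\Hall\times\cZ\to\RR$ be a bounded loss, and put $\DI(\ell)=\sup\ell-\inf\ell$. The generalization gap of $h\in\Hall$ is
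\[
\GenGap_{(\ell,Q,\bm Z)}(h)=\EE_{Z\sim Q}\,\ell(h,Z)-\frac1n\sum_{i=1}^n\ell(h,Z_i).
\]
A learning algorithm is symmetric if its output does not depend on the order of the data.
\end{definition}

\begin{definition}[Optimal model-independent bound]
Let $\widehat Q_n$ be the empirical distribution and $T_n=\sum_z[Q(z)-\widehat Q_n(z)]_+$. Define
\[
\Opt(Q,n,\delta)=\min\{\varepsilon\ge0:\Prob(T_n>\varepsilon)\le\delta\}.
\]
\end{definition}

The name is justified by the following standard fact.

\begin{proposition}\label{prp:tv}
Every hypothesis $h$ satisfies $\GenGap_{(\ell,Q,\bm Z)}(h)\le\DI(\ell)T_n$. For each $Q$, there are a loss with $\DI(\ell)=1$ and a deterministic symmetric algorithm whose output always has gap $T_n$.
\end{proposition}

\begin{proof}
The gap equals $\sum_z(Q(z)-\widehat Q_n(z))(\ell(h,z)-\inf\ell)$, which gives the inequality. For equality, let the hypotheses be the subsets $h\subset\cZ$, let $\ell(h,\cdot)$ be the indicator of $h$, and output $\{z:\widehat Q_n(z)<Q(z)\}$.
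\end{proof}

Thus $\Opt$ is the smallest bound that is valid for all models. This remains true if only deterministic symmetric algorithms are allowed, as in \eqref{eq:SW}.

\subsection{\Renyi{} Entropy and the Contribution of One Symbol}

For $\alpha\in[0,1)$, the \Renyi{} entropy is $H_\alpha(Q)=\frac1{1-\alpha}\ln\sum_zQ(z)^\alpha$. It is non-increasing in $\alpha$. We also use $H_\infty(Q)=-\ln\max_zQ(z)$.

A symbol with expected count $\lambda>0$ enters our bounds through the function
\begin{equation}
\Lambda_\lambda(\theta,b)=\ln\EE_{N\sim\Poi_\lambda}\exp\bigl(\theta[\lambda-N]_++b(N-\lambda)\bigr),\qquad\theta\ge0,\ b\in\RR .
\end{equation}
The parameter $\theta$ weighs the shortfall of the symbol in the training data. The parameter $b$ accounts for the total count being fixed.

% =========================================================
\section{Optimal Generalization Gap Bound Determined by \Renyi{} Entropy}\label{sec:main}

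We first state the optimal bound. We then give closed forms, solve them for the data length, and turn to individual distributions.

\subsection{Main Theorem: Matching Upper and Lower Bounds}

For $\alpha\in[0,1)$ and $x,y>0$, define
\begin{equation}\label{eq:R}
R_\alpha(x,y)=\inf_{\theta>0,\ b\in\RR,\ \rho\ge0}\ \frac1\theta\left[y+\rho\,x^{1-\alpha}+\sup_{\lambda>0}\frac{\Lambda_\lambda(\theta,b)-\rho\lambda^\alpha}{\lambda}\right].
\end{equation}

\begin{theorem}[Optimal generalization gap bound by \Renyi{} entropy]\label{thm:main}
Let $\alpha\in[0,1)$, $H\ge0$, $n\ge1$ and $\delta\in(0,1)$. Put
\[
x=\frac{e^H}{n},\qquad y=\frac{\ln(1/\delta)}{n}.
\]
\begin{enumerate}[label=(\arabic*)]
\item If $H_\alpha(Q)\le H$, then with probability at least $1-\delta$, simultaneously for all bounded losses $\ell$ and all hypotheses $h$,
\[
\GenGap_{(\ell,Q,\bm Z)}(h)\le\DI(\ell)\,R_\alpha(x,y).
\]
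\item There is a universal constant $C$ such that, if $\cZ$ is infinite and $\delta\le1/2$,
\[
\bigl(1-Ce^{-(1-\alpha)H/4}\bigr)R_\alpha(x,y)\ \le\sup_{Q:\,H_\alpha(Q)\le H}\Opt(Q,n,\delta)\ \le\ R_\alpha(x,y).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Theorem~\ref{thm:main} is independent of the model and the algorithm]
Part (1) covers all hypotheses at once, so it covers the output of any algorithm, including stochastic gradient methods. The bound is not random, so one may take $H=H_\alpha(Q)$ and optimize over $\alpha$.
\end{remark}

Even a crude estimate of $R_\alpha$ improves \eqref{eq:SW} for all values of the parameters.

\begin{corollary}[Comparison with the bound of Suzuki and Wang]\label{cor:SW}
We have $R_\alpha(x,y)\le\min\bigl\{1,\sqrt{2x^{1-\alpha}+y/2}\bigr\}$. Consequently, for $\delta=\delta_1+\delta_2+\delta_3<1$, the bound of Theorem~\ref{thm:main}, optimized over $\alpha$, is smaller than \eqref{eq:SW} whenever \eqref{eq:SW} is at most $1$.
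\end{corollary}

\subsection{Closed Forms: What Happens at Order $1/2$?}

Orders below $1/2$ need one auxiliary function. Let $f(s)=\ln(2\Phi(s))$. The ratio $sf'(s)/f(s)$ decreases strictly from $1$ to $0$ on $(0,\infty)$ (Lemma~\ref{lem:f}). For $\alpha\in(0,1/2)$, let $s_\alpha$ be the point where it equals $2\alpha$, and let $s_0=\infty$. Define
\begin{equation}
g_\alpha(t)=\begin{cases}f(t),&t\le s_\alpha,\\ f(s_\alpha)(t/s_\alpha)^{2\alpha},&t>s_\alpha,\end{cases}
\qquad\quad
\gamma_\alpha(u)=\inf_{t>0}\frac{t^2/2+g_\alpha(t)+u}{2t}.
\end{equation}
Lemma~\ref{lem:f} also shows that
\begin{equation}\label{eq:gamma}
\max\Bigl\{\tfrac1{\sqrt{2\pi}},\sqrt{u/2}\Bigr\}\le\gamma_\alpha(u)\le\tfrac1{\sqrt{2\pi}}+\sqrt{u/2}.
\end{equation}

\begin{theorem}[Closed forms of the optimal bound]\label{thm:closed}
Let $x,y>0$.
\begin{enumerate}[label=(\arabic*)]
\item If $\alpha\in[1/2,1)$ and $\beta=\min\{1-\alpha,1/x\}$, then
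\[
R_\alpha(x,y)\le\Bigl(\frac{\beta x}{e}\Bigr)^{\beta}+\sqrt{\frac y2}.
\]
The left side is at least $1-1.2\sqrt y$ times the right side.
\item If $\alpha\in[0,1/2)$, then
\[
R_\alpha(x,y)\le\sqrt x\,\gamma_\alpha(y/x)+0.03\,x^{1-\alpha}.
\]
For fixed $\alpha$, the ratio of the two sides tends to $1$ as $(x,y)\to(0,0)$, with no restriction on $y/x$.
\end{enumerate}
\end{theorem}

For example, if $\alpha\in[1/2,1)$ and $n\ge(1-\alpha)e^{H_\alpha(Q)}$, then with probability at least $1-\delta$, every hypothesis satisfies
\begin{equation}\label{eq:simple}
\GenGap_{(\ell,Q,\bm Z)}(h)\le\DI(\ell)\left[\Bigl(\frac{(1-\alpha)e^{H_\alpha(Q)}}{en}\Bigr)^{1-\alpha}+\sqrt{\frac{\ln(1/\delta)}{2n}}\,\right].
\end{equation}
The two constants in \eqref{eq:simple} are optimal simultaneously.

\begin{remark}[Two mechanisms of overfitting]
For $\alpha\ge1/2$, the distributions in our lower bound spend their entropy on symbols with expected count $\beta\le1/2$. These are often missing from the data, and this produces the first term. The remaining mass lies on frequent symbols, whose fluctuation produces the second term. For $\alpha<1/2$ and small $x$, rare symbols cost too much entropy. The gap then comes from Gaussian fluctuations of frequent symbols, and the effects of entropy and confidence no longer add up.
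\end{remark}

\begin{remark}[The bound improves the classical ones on a finite alphabet]
Take $k$ symbols, $\alpha=0$ and $\ln(1/\delta)=k/10$. The choice $t=0.65$ gives $T_n\le0.544\sqrt{k/n}+0.03k/n$. The coefficient of $\sqrt{k/n}$ is about $0.72$ in \eqref{eq:BK} and about $0.63$ in the Bretagnolle--Huber--Carol inequality. McDiarmid's inequality with the asymptotically exact mean gives about $0.62$.
\end{remark}

\subsection{Necessary and Sufficient Data Length for Small Generalization Gap}

Let $n_\alpha(H,\varepsilon,\delta)$ be the least $n_0$ such that $\Opt(Q,n,\delta)\le\varepsilon$ for all $n\ge n_0$ and all $Q$ on an infinite $\cZ$ with $H_\alpha(Q)\le H$.

\begin{corollary}[Exact data length]\label{cor:length}
Fix $\alpha\in[0,1)$ and $\delta\in(0,1/2]$. As $H\to\infty$ and $\varepsilon\to0$, at arbitrary relative speeds,
\[
n_\alpha(H,\varepsilon,\delta)=(1+o(1))\,e^H\times
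\begin{cases}\dfrac1{2\pi}\,\varepsilon^{-2},&\alpha<1/2,\\[2ex]
\dfrac{1-\alpha}{e}\,\varepsilon^{-1/(1-\alpha)},&\alpha\ge1/2.\end{cases}
\]
\end{corollary}

The constant jumps by the factor $\pi/e$ at $\alpha=1/2$. Table~\ref{tab} compares the result with earlier bounds. For $\alpha\ge1/2$, the gain over \eqref{eq:BK} is the factor $e/(4(1-\alpha))$, which is unbounded as $\alpha\to1$.

\begin{table}[ht]
\centering
\caption{Data length for gap $\varepsilon$, divided by $e^H$ (main terms, fixed $\delta$).}\label{tab}
\vspace{1ex}
\begin{tabular}{lccl}
\toprule
&$\alpha<1/2$&$\alpha\ge1/2$&Status\\
\midrule
\citet{sw}&\multicolumn{2}{c}{$\bigl(24H\varepsilon^{-2}\ln\frac{12}{\varepsilon^2(1-\alpha)}\bigr)^{1/(1-\alpha)}$}&sufficient\\[1ex]
Consequence of \eqref{eq:BK}&$\frac14\varepsilon^{-2}$&$\frac14\varepsilon^{-1/(1-\alpha)}$&sufficient\\[1ex]
Corollary~\ref{cor:length}&$\frac1{2\pi}\varepsilon^{-2}$&$\frac{1-\alpha}e\varepsilon^{-1/(1-\alpha)}$&necessary and sufficient\\
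\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The price of random labels]
\citet{sw} observed that replacing deterministic labels by uniform labels from a set $\mathcal Y$ raises $H_\alpha$ by $\ln|\mathcal Y|$, and they compared the resulting sufficient data lengths. By Corollary~\ref{cor:length}, this increase of the entropy level multiplies the necessary worst-case data length by $(1+o(1))|\mathcal Y|$.
\end{remark}

\subsection{Generalization Gap Bound for a Specific Probability Distribution}

The main theorem rests on a two-sided result for each individual distribution. Define
\begin{equation}
\Psi_Q(\theta,b)=\sum_z\Lambda_{nQ(z)}(\theta,b),\qquad
B(Q,n,\delta)=\inf_{\theta>0,\ b\in\RR}\frac{\Psi_Q(\theta,b)+\ln(1/\delta)}{n\theta}.
\end{equation}

\begin{theorem}[Optimal bound for each distribution]\label{thm:each}
For every $Q$, $n\ge1$ and $\delta\in(0,1)$, we have $\Opt(Q,n,\delta)\le B(Q,n,\delta)$. If $\delta\le1/2$ and $q=e^{-H_\infty(Q)}$, then also
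\begin{align}
\Opt(Q,n,\delta)&\ge B(Q,n,\delta)-171\sqrt{\frac{1+q\ln(1/\delta)}{n}},\label{eq:add}\\
\Opt(Q,n,\delta)&\ge(1-C_1q^{1/3})\,B(Q,n,\delta),\label{eq:mult}
\end{align}
where $C_1$ is a universal constant.
\end{theorem}

\begin{remark}[Relation to the classical inequalities]
By Lemmas~\ref{lem:one} and~\ref{lem:m}, $B$ never exceeds the right side of \eqref{eq:BK} or the Bretagnolle--Huber--Carol bound. By \eqref{eq:add}, no model-independent bound improves on $B$ by more than $O(n^{-1/2})$ at any failure probability between $\exp(-e^{H_\infty(Q)})$ and $1/2$. The theorem also applies when $H_\alpha(Q)$ is infinite for every $\alpha<1$.
\end{remark}

% =========================================================
\section{No-free-lunch Theorem with the Exact Constant}\label{sec:nfl}

The algorithm in Proposition~\ref{prp:tv} is designed to overfit. Can a well-designed algorithm avoid the first term of \eqref{eq:simple}? If it fits the training data, it can gain only a factor that depends on the number of labels.

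\begin{theorem}[No-free-lunch theorem with the exact constant]\label{thm:nfl}
Let $\mathcal X$ be countably infinite, let $2\le|\mathcal Y|<\infty$, and fix $\alpha\in[0,1)$. Put $x=e^H/n$ and $\beta=\min\{1-\alpha,1/x\}$. Let $X,X_1,\dots,X_n\sim Q$ be independent, and let $\widehat h$ be the classifier returned by a possibly stochastic algorithm $\mathfrak A$ on $(X_i,h_0(X_i))_{i\le n}$. As $H\to\infty$, uniformly in $n\ge1$,
\[
\inf_{\mathfrak A}\ \sup_{Q:\,H_\alpha(Q)\le H}\ \sup_{h_0:\mathcal X\to\mathcal Y}\Prob\bigl(\widehat h(X)\ne h_0(X)\bigr)
=(1+o(1))\Bigl(1-\frac1{|\mathcal Y|}\Bigr)\Bigl(\frac{\beta x}{e}\Bigr)^{\beta}.
\]
\end{theorem}

\begin{remark}[Meaning for interpolating algorithms]
The pair $(X,h_0(X))$ has the same \Renyi{} entropy as $X$. If the training error is zero, the probability above is the expected generalization gap for the 0-1 loss. For $\alpha\ge1/2$, it matches the first term of Theorem~\ref{thm:closed}(1) up to the factor $1-1/|\mathcal Y|$. The proof combines the usual random-label argument \citep{ssbd} with a maximization of the expected missing mass. For $\alpha=0$, that maximization is due to \citet{bkmm}.
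\end{remark}

% =========================================================
\section{Limitations, discussions, and future work}\label{sec:limit}

\subsection{The lower bounds are aimed at large entropy}
Our upper bounds contain no unspecified constants, but the constants in the lower bounds are large and have not been optimized. Also, if $Q$ has a heavy atom, the error in \eqref{eq:add} has order $\sqrt{\ln(1/\delta)/n}$. For such an individual $Q$, variance-sensitive inequalities such as that of \citet{weissman} can be better than $B$. This does not affect Theorem~\ref{thm:main}, whose class includes these distributions.

\subsection{What is not covered}
We assume independent data, bounded losses and $\alpha<1$. Outside the regimes where Theorem~\ref{thm:closed} is sharp, the optimal bound is given only by the variational formula \eqref{eq:R}. As in \citet{sw}, the entropy level is an assumption and is not estimated from the data.

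\section{Contents in Appendix}
Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, and Theorem~\ref{thm:each} along the way. Appendix~\ref{app:closed} proves the closed forms. Appendix~\ref{app:other} contains the remaining proofs.

\section{Conclusion}
We determined the best generalization gap bound that follows from a \Renyi{} entropy constraint, with a relative error that vanishes exponentially in the entropy, uniformly in the data length and the confidence. The bound gives the exact leading term of the required data length and reveals a change of mechanism at order $1/2$. At large entropy, any further gain by a constant factor needs more information about the distribution, the model or the algorithm.

\appendix

% =========================================================
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof idea and tricks}

We replace the histogram by independent Poisson counts. A convexity argument shows that this can only increase the exponential moments of $T_n$, which gives the upper bounds. For the lower bound, we tilt the Poisson counts. The tilt produces slightly more than $n$ points, because deleting points never decreases a shortfall. This is what makes the error uniform in $\delta$. Finally, convex duality shows that $R_\alpha$ is nearly attained by a distribution with at most six distinct probability masses, all of them small.

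Throughout, $L=\ln(1/\delta)$ and
\[
\chi(c)=e^c-1-c,\qquad
m(\lambda)=\EE_{N\sim\Poi_\lambda}[\lambda-N]_+=\lambda\,\Poi_\lambda(\lfloor\lambda\rfloor).
\]
The last equality follows by telescoping, since $j\,\Poi_\lambda(j)=\lambda\,\Poi_\lambda(j-1)$. We repeatedly use the Gibbs variational inequality
\begin{equation}\label{eq:gibbs}
\EE_P\,g\le\KL(P\|P_0)+\ln\EE_{P_0}e^{g},
\end{equation}
which is an equality when $P$ is proportional to $e^gP_0$.

\subsection{Estimates for one symbol}

We have the two identities
\begin{equation}\label{eq:ident}
\theta[\lambda-j]_++b(j-\lambda)=\max_{c\in\{b-\theta,\,b\}}c(j-\lambda),\qquad
e^{c(j-\lambda)}\Poi_\lambda(j)=e^{\lambda\chi(c)}\Poi_{\lambda e^c}(j).
\end{equation}

\begin{lemma}[Basic properties]\label{lem:basic}
For $\theta\ge0$ and $b\in\RR$,
\[
\max\bigl\{\theta m(\lambda),\ \lambda\chi(b),\ \lambda\ln\cosh(\theta/2)\bigr\}\le\Lambda_\lambda(\theta,b)\le\lambda(\theta+\chi(b)).
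\]
Also $\Lambda_{j\lambda}\le j\Lambda_\lambda$ for every integer $j\ge1$. Finally, for $y\in(0,1]$,
\begin{equation}\label{eq:v}
\ln\cosh(\theta/2)+y\ge\theta\,v(y),\qquad\text{where }v(y)=\tfrac12\sqrt{2y-y^2}.
\end{equation}
\end{lemma}

\begin{proof}
The first lower bound is Jensen's inequality. By \eqref{eq:ident}, $\Lambda_\lambda(\theta,b)/\lambda$ is at least $\chi(b)$ and at least $\chi(b-\theta)$. With $c=b-\theta/2$, the average of these two numbers is $e^c\cosh(\theta/2)-1-c\ge\ln\cosh(\theta/2)$. The upper bound follows from $[\lambda-N]_+\le\lambda$. For the second claim, write a $\Poi_{j\lambda}$ variable as a sum of $j$ independent $\Poi_\lambda$ variables and use the subadditivity of $[\cdot]_+$.

For $s\ge0$ we have $\tanh s\ge s/\sqrt{1+s^2}$, so $\ln\cosh s\ge\sqrt{1+s^2}-1$. By the Cauchy--Schwarz inequality, $\sqrt{1+s^2}\ge1-y+s\sqrt{2y-y^2}$. Taking $s=\theta/2$ gives \eqref{eq:v}.
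\end{proof}

In particular $\Psi_Q$ is finite. Taking $b=\rho=0$ and $\theta\to\infty$ shows that $B\le1$ and $R_\alpha\le1$.

\begin{lemma}[The balanced choice of $b$]\label{lem:one}
For $\theta>0$, let $b_\theta=\ln\frac{\theta}{1-e^{-\theta}}>0$. Then
\[
\Lambda_\lambda(\theta,b_\theta)\le\frac{\lambda\theta^2}8+\ln\Bigl(1+\min\Bigl\{1,\ m(\lambda)\int_0^\theta e^{-\lambda s^2/8}ds\Bigr\}\Bigr)
\le\frac{\lambda\theta^2}8+\min\{\ln2,\theta m(\lambda)\}.
\]
\end{lemma}

\begin{proof}
Write $b=b_\theta$ and $a=b-\theta<0$. Then $e^b-e^a=\theta=b-a$, so $\chi(a)=\chi(b)=:\psi(\theta)$. As $\theta\to0$, all of $a,b,\psi$ tend to $0$. Put $U=e^b-1$ and $W=1-e^a$, so that $U+W=\theta$. Differentiating in $\theta$ gives $\psi'=Ub'=-Wa'$ and $b'-a'=1$. Hence
\begin{equation}\label{eq:psi}
\psi'(\theta)=\frac{UW}{U+W}\le\frac\theta4 .
\end{equation}
Let $k=\lfloor\lambda\rfloor$. By \eqref{eq:ident}, $e^{\Lambda_\lambda(\theta,b)}=e^{\lambda\psi(\theta)}(1+\tau)$, where
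\[
\tau=\sum_{j\le k}\bigl(\Poi_{\lambda e^a}(j)-\Poi_{\lambda e^b}(j)\bigr)=\int_{\lambda e^a}^{\lambda e^b}\frac{e^{-t}t^k}{k!}\,dt\le1 .
\]
The substitution $t=\lambda e^c$ gives $\tau=m(\lambda)\,G(k+1-\lambda)$ with $G(r)=\int_a^be^{rc-\lambda\chi(c)}dc$. The function $G$ is convex, and
\[
G(1)-G(0)=\int_a^b\chi'(c)e^{-\lambda\chi(c)}dc=0 .
\]
Since $k+1-\lambda\in(0,1]$, we get $\tau\le m(\lambda)G(0)$. The derivative of $G(0)$ in $\theta$ is $e^{-\lambda\psi(\theta)}(b'-a')$, so $G(0)=\int_0^\theta e^{-\lambda\psi(s)}ds$. Therefore
\[
e^{\Lambda_\lambda(\theta,b)}\le e^{\lambda\psi(\theta)}+\min\Bigl\{e^{\lambda\psi(\theta)},\ m(\lambda)\int_0^\theta e^{\lambda(\psi(\theta)-\psi(s))}ds\Bigr\}.
\]
By \eqref{eq:psi}, $\psi(\theta)-\psi(s)\le(\theta^2-s^2)/8$ for $0\le s\le\theta$. This proves the lemma.
\end{proof}

\subsection{Poissonization without loss}

Extend the data to an infinite i.i.d.\ sequence. Let $\lambda_z=nQ(z)$, let $N_z^{(j)}$ be the count of $z$ among the first $j$ points, and put
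\[
D_j=\sum_z[\lambda_z-N_z^{(j)}]_+\in[0,n].
\]
Then $D_n=nT_n$ and $0\le D_j-D_{j+1}\le1$. Let $M\sim\Poi_n$ be independent of the data, and write $N_z=N_z^{(M)}$ and $D=D_M$. The counts $N_z\sim\Poi_{\lambda_z}$ are independent, so
\begin{equation}\label{eq:Psi}
\Psi_Q(\theta,b)=\ln\EE\,e^{\theta D+b(M-n)}.
\end{equation}
For infinite support, this uses dominated convergence with the bound $e^{\theta n+|b|(M+n)}$. The right side of \eqref{eq:Psi} is finite and smooth on $\RR^2$.

\begin{lemma}\label{lem:poi}
For $\theta\ge0$ and $b\in\RR$, we have $\ln\EE\,e^{\theta nT_n}\le\Psi_Q(\theta,b)$.
\end{lemma}

\begin{proof}
Let $G_j=e^{\theta D_j+b(j-n)}$, and let $\mathcal F_j$ be generated by the first $j$ points. Then $\EE[G_{j+1}\mid\mathcal F_j]=G_jS_j$, where
\[
S_j=\sum_zQ(z)\exp\bigl(b-\theta\min\{1,[\lambda_z-N_z^{(j)}]_+\}\bigr).
\]
Counts only increase, so $S_{j+1}\ge S_j$ and $\EE[G_{j+2}\mid\mathcal F_j]\ge G_jS_j^2$. Hence
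\[
\EE G_{j+2}-2\EE G_{j+1}+\EE G_j\ge\EE\bigl[G_j(S_j-1)^2\bigr]\ge0 .
\]
So $j\mapsto\EE G_j$ is convex. Since $\EE M=n$, Jensen's inequality gives $\EE G_n\le\EE G_M$.
\end{proof}

By Markov's inequality, $T_n>(\Psi_Q(\theta,b)+L)/(n\theta)$ has probability at most $\delta$ for each $\theta>0$ and $b$. This proves $\Opt\le B$ in Theorem~\ref{thm:each}.

\subsection{Lower bound by a change of measure}

Let $P_{\lambda,\theta,b}$ be the distribution on $\NN$ proportional to $\Poi_\lambda(j)\,e^{\theta[\lambda-j]_++b(j-\lambda)}$.

\begin{lemma}[Moments of a tilted count]\label{lem:tilt}
Let $\theta,b\ge0$, $N\sim P_{\lambda,\theta,b}$ and $I=\KL(P_{\lambda,\theta,b}\|\Poi_\lambda)$. Then
\[
\EE N\ge\lambda e^{b-\theta},\qquad
\EE[\lambda-N]_+^2\le9\lambda(1+I),\qquad
\EE(N-\lambda)^2\le17e^b\lambda(1+I).
\]
\end{lemma}

\begin{proof}
The distribution of $N$ is $\Poi_{\lambda e^{b-\theta}}$ reweighted by the non-decreasing function $e^{\theta[j-\lambda]_+}$. Such a reweighting cannot decrease the mean, which proves the first claim.

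Let $Y=(\sqrt N-\sqrt\lambda)^2$. We have $s\ln(s/\lambda)-s+\lambda\ge(\sqrt s-\sqrt\lambda)^2$ for $s\ge0$. So under $\Poi_\lambda$, the Chernoff bound gives $\Prob(Y\ge t)\le2e^{-t}$, and hence $\EE e^{Y/2}\le2\sqrt2$. By \eqref{eq:gibbs}, under $P_{\lambda,\theta,b}$,
\[
\EE Y\le2I+3\ln2\le2.1(1+I).
\]
The second claim follows from $[\lambda-N]_+^2\le4\lambda Y$.

If $N\le2\lambda e^b$, then $(N-\lambda)^2=(\sqrt N+\sqrt\lambda)^2Y\le6\lambda e^bY$. If $j>2\lambda e^b$, then $(j-\lambda)^2\le4(j-\lambda e^b)^2$. For these $j$ we also have $P_{\lambda,\theta,b}(j)\le\Poi_{\lambda e^b}(j)$, by \eqref{eq:ident} and $\Lambda_\lambda\ge\lambda\chi(b)$. Thus $\EE(N-\lambda)^2\le12.6\lambda e^b(1+I)+4\lambda e^b$, which gives the third claim.
\end{proof}

\begin{proof}[Proof of \eqref{eq:add}]
Write $B=B(Q,n,\delta)$ and $\Psi=\Psi_Q$, and put
\[
\sigma=\sqrt{n(1+qL)},\qquad r=12\sigma,\qquad t=nB-150\sigma,\qquad\mu=\sum_zm(\lambda_z).
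\]
It suffices to show that $\Prob(D_n\ge nB-171\sigma)>\delta$. Since $B\le1$, we may assume $171\sigma<n$. In particular $r\le n$.

\emph{Step 1: choice of the tilt.} On $[0,\infty)^2$, consider
\[
J(\theta,b)=\theta t-\Psi(\theta,b)+2r\chi(b/2).
\]
We have $\Psi\ge\theta nB-L$ by the definition of $B$, and $\Psi\ge n\chi(b)$ by Lemma~\ref{lem:basic}. Averaging these with weights $1-75\sigma/n$ and $75\sigma/n$ gives
\[
J(\theta,b)\le L-75\sigma\theta-75\sigma\chi(b)+24\sigma\chi(b/2).
\]
So $J$ tends to $-\infty$ at infinity and has a maximizer, which we now denote by $(\theta,b)$.

Let $\tE$ be the expectation under the measure with density $e^{\theta D+b(M-n)-\Psi(\theta,b)}$. Under this measure the counts are independent, with $N_z\sim P_{\lambda_z,\theta,b}$. The first-order conditions for the maximizer are
\begin{equation}\label{eq:kkt}
\tE D\ge t,\qquad\tE M-n\ge r(e^{b/2}-1),
\end{equation}
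with equality in the first if $\theta>0$ and in the second if $b>0$.

\emph{Step 2: the size of $b$.} If $b>0$, Lemma~\ref{lem:tilt} and \eqref{eq:kkt} give $n(e^{b-\theta}-1)\le n(e^{b/2}-1)$. So in all cases $b\le2\theta$. Next, $J(\theta,b)\ge J(0,0)=0$ and $\chi(b/2)\le\chi(b)/4$ give $n\chi(b)\le n\theta+n\chi(b)/2$. Hence $e^b-1=b+\chi(b)\le4\theta$. It follows that
\begin{equation}\label{eq:b}
be^{b/2}\le e^b-1\le4\theta,\qquad2\chi(b/2)\le b(e^{b/2}-1)\le4\theta^2 .
\end{equation}

\emph{Step 3: the divergence.} Let $I_z=\KL(P_{\lambda_z,\theta,b}\|\Poi_{\lambda_z})$ and $I=\sum_zI_z$. By \eqref{eq:kkt} and its equality cases,
\[
I=\theta\tE D+b\,\tE(M-n)-\Psi(\theta,b)=\theta t-\Psi(\theta,b)+rb(e^{b/2}-1).
\]
Using $\Psi\ge\theta nB-L$ and \eqref{eq:b}, we obtain
\begin{equation}\label{eq:I1}
I\le L-150\sigma\theta+48\sigma\theta=L-102\sigma\theta .
\end{equation}
For small $\theta$ we need a second estimate,
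\begin{equation}\label{eq:I2}
I\le9\sigma^2\theta^2 .
\end{equation}
If $\theta=0$, then $b=I=0$. Otherwise Lemma~\ref{lem:one}, the bound $\Psi\ge\theta\mu$, and \eqref{eq:b} give
\[
2\theta(t-\mu)-n\theta^2/2\le J(2\theta,b_{2\theta})\le J(\theta,b)\le\theta(t-\mu)+4n\theta^2 .
\]
So $\theta(t-\mu)\le4.5n\theta^2$, and $I\le\theta(t-\mu)+4n\theta^2\le8.5n\theta^2$. Since $n\le\sigma^2$, this proves \eqref{eq:I2}.

\emph{Step 4: the change of measure.} By \eqref{eq:I1}, $\sum_z\lambda_z(1+I_z)\le n+nqI\le\sigma^2$. By independence and Lemma~\ref{lem:tilt}, the tilted variances of $D$ and $M$ are at most $9\sigma^2$ and $17e^b\sigma^2$. By Chebyshev's inequality, the event
\[
A=\bigl\{|D-\tE D|\le9\sigma,\ \ |M-\tE M|\le re^{b/2}\bigr\}
\]
has tilted probability at least $1-\frac19-\frac{17}{144}>\frac34$. On $A$, the logarithm of the density is
\[
I+\theta(D-\tE D)+b(M-\tE M)\le I+57\sigma\theta ,
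\]
by \eqref{eq:b}. So under the original measure, $\Prob(A)>\frac34e^{-I-57\sigma\theta}$.

If $\sigma\theta\le1/150$, then \eqref{eq:I2} gives $\Prob(A)>\frac34e^{-0.39}>\frac12\ge\delta$. If $\sigma\theta>1/150$, then \eqref{eq:I1} gives $\Prob(A)>\frac34\delta e^{45\sigma\theta}\ge\frac34e^{0.3}\delta>\delta$.

Finally, on $A$ we have $D\ge t-9\sigma$ and $M\ge n-r$, by \eqref{eq:kkt}. Hence, on $A$,
\[
D_n\ge D-[n-M]_+\ge t-21\sigma=nB-171\sigma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:mult}]
Put $y=L/n$, and recall that $B\le1$. If $n\le q^{-2/3}$, the unseen symbols have mass at least $1-nq$, so $T_n\ge1-q^{1/3}$ always. If $y>\ln(1/q)$, then with probability $q^n>\delta$ all data equal a given most likely symbol, and in that case $T_n=1-q$. The claim holds in both cases.

Now let $n>q^{-2/3}$ and $y\le\ln(1/q)$. Since $\lfloor\lambda\rfloor$ is a mode of $\Poi_\lambda$, Chebyshev's inequality gives $m(\lambda)/\lambda\ge\frac34(1+4\sqrt\lambda)^{-1}$. Lemma~\ref{lem:basic} therefore yields
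\[
B\ge\frac{3}{4(1+4\sqrt{nq})},\qquad B\ge v(\min\{1,y\})\ge\frac12\min\{1,\sqrt y\}.
\]
By \eqref{eq:add},
\[
1-\frac{\Opt}{B}\le171\,\frac{n^{-1/2}+\sqrt{qy}}{B}
\le171\Bigl(\frac43\bigl(n^{-1/2}+4\sqrt q\bigr)+2\sqrt{q\ln(e/q)}\Bigr)\le C_1q^{1/3}.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:each}.

\subsection{The least favorable expected counts}

\begin{lemma}[Five expected counts suffice]\label{lem:dual}
For every $R'<R_\alpha(x,y)$, there are $\lambda_1,\dots,\lambda_5>0$ and weights $w_i\ge0$ with sum $1$ such that
\[
\sum_iw_i\lambda_i^{\alpha-1}\le x^{1-\alpha},\qquad
\sum_iw_i\frac{\Lambda_{\lambda_i}(\theta,b)}{\lambda_i}\ge\theta R'-y\quad\text{for all }\theta\ge0,\ b\in\RR .
\]
\end{lemma}

\begin{proof}
For $\lambda>0$ and a distribution $P$ on $\NN$ with $\KL(P\|\Poi_\lambda)<\infty$, define
\[
\bm c(\lambda,P)=\frac1\lambda\bigl(\lambda^\alpha,\ \EE_P(N-\lambda),\ \KL(P\|\Poi_\lambda),\ \EE_P[\lambda-N]_+\bigr)\in\RR^4 .
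\]
The mean of $P$ is finite by \eqref{eq:gibbs}. Let $\mathcal C$ be the convex hull of these vectors, and put
\[
V(\bm d)=\sup\{c_4:\bm c\in\mathcal C,\ c_1\le d_1,\ c_2=d_2,\ c_3\le d_3\},\qquad\bm d\in\RR^3 ,
\]
with $\sup\emptyset=-\infty$. The function $V$ is concave, at most $1$, and non-decreasing in $d_1$ and $d_3$. It is finite near $\bm d^*=(x^{1-\alpha},0,y)$. Indeed, take $\lambda$ large and $P=\Poi_{\lambda(1+d_2)}$; then $c_1$ is small, $c_2=d_2$, and $c_3=(1+d_2)\ln(1+d_2)-d_2$ is small. Hence $V$ has a supergradient $(\rho',-b',s)$ at $\bm d^*$, with $\rho',s\ge0$.

Let $s'>s$. Every $\bm c\in\mathcal C$ satisfies $c_4\le V(c_1,c_2,c_3)$ and $c_3\ge0$, so
\[
c_4+b'c_2-s'c_3-\rho'c_1\le V(\bm d^*)-\rho'x^{1-\alpha}-sy .
\]
Put $(\theta,b,\rho)=(1,b',\rho')/s'$ and take $\bm c=\bm c(\lambda,P_{\lambda,\theta,b})$. By the equality case of \eqref{eq:gibbs}, the left side equals $(\Lambda_\lambda(\theta,b)-\rho\lambda^\alpha)/(\theta\lambda)$. As $\lambda$ is arbitrary, \eqref{eq:R} gives $R_\alpha(x,y)\le V(\bm d^*)+(s'-s)y$. Letting $s'\downarrow s$, we get $R_\alpha(x,y)\le V(\bm d^*)$.

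So some $\bm c\in\mathcal C$ has $c_1\le x^{1-\alpha}$, $c_2=0$, $c_3\le y$ and $c_4\ge R'$. By Carath\'eodory's theorem, it is a convex combination $\sum_{i=1}^5w_i\bm c(\lambda_i,P_i)$. For all $\theta\ge0$ and $b$, \eqref{eq:gibbs} now gives
\[
\sum_iw_i\Lambda_{\lambda_i}(\theta,b)/\lambda_i\ge\theta c_4+bc_2-c_3\ge\theta R'-y.\qedhere
\]
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Upper bound.} Fix $(\theta,b,\rho)$, and let $S$ be the supremum in \eqref{eq:R}. If $H_\alpha(Q)\le H$, then
\[
\Psi_Q(\theta,b)\le\sum_z(\rho\lambda_z^\alpha+S\lambda_z)=\rho n^\alpha e^{(1-\alpha)H_\alpha(Q)}+nS\le n(\rho x^{1-\alpha}+S).
\]
Hence $\Opt\le B\le R_\alpha(x,y)$. Together with Proposition~\ref{prp:tv}, this proves (1) and the right inequality of (2).

\emph{Lower bound.} Put $K=e^H$, $q_0=K^{-3/4}$, $\epsilon=K^{-(1-\alpha)/4}$ and $C=9+C_1$. We may assume $C\epsilon<1$. Fix $R'<R_\alpha(x,y)$, and take $\lambda_i,w_i$ from Lemma~\ref{lem:dual}. Define
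\[
\lambda_i'=\frac{\lambda_i}{\lceil\lambda_i/(nq_0)\rceil},\qquad
k_i=\Bigl\lceil\frac{(1-9\epsilon)nw_i}{\lambda_i'}\Bigr\rceil .
\]
Then $\lambda_i'\le nq_0$, and either $\lambda_i'=\lambda_i$ or $\lambda_i'\ge nq_0/2$.

Give $Q$ exactly $k_i$ symbols of mass $\lambda_i'/n$ for each $i$. Their total mass is at most $1-9\epsilon+5q_0\le1$. Spread the remaining mass evenly over $\lceil1/q_0\rceil\le2/q_0$ further symbols. Then $\max_zQ(z)\le q_0$, and
\begin{align*}
\sum_zQ(z)^\alpha&\le5+(1-9\epsilon)\sum_iw_i(n/\lambda_i')^{1-\alpha}+(2/q_0)^{1-\alpha}\\
&\le5+(1-9\epsilon)K^{1-\alpha}+2(2/q_0)^{1-\alpha}\le K^{1-\alpha}.
\end{align*}
The last step uses $q_0^{-(1-\alpha)}=\epsilon K^{1-\alpha}\ge1$. So $H_\alpha(Q)\le H$.

By Lemma~\ref{lem:basic}, $\Lambda_\lambda\ge0$ and $\Lambda_{\lambda_i'}/\lambda_i'\ge\Lambda_{\lambda_i}/\lambda_i$. Therefore
\[
\Psi_Q(\theta,b)\ge(1-9\epsilon)\,n\sum_iw_i\frac{\Lambda_{\lambda_i}(\theta,b)}{\lambda_i}\ge(1-9\epsilon)\,n\theta R'-L ,
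\]
and so $B(Q,n,\delta)\ge(1-9\epsilon)R'$. Since $q_0^{1/3}\le\epsilon$, \eqref{eq:mult} gives $\Opt(Q,n,\delta)\ge(1-C_1\epsilon)(1-9\epsilon)R'$. Letting $R'\uparrow R_\alpha(x,y)$ completes the proof.
\end{proof}

% =========================================================
\section{Details of the Closed Forms}\label{app:closed}

\subsection{Three lemmas}

\begin{lemma}[The Poisson shortfall]\label{lem:m}
For $\beta\in(0,1/2]$, we have $m(\lambda)\le(\beta/e)^\beta\lambda^{1-\beta}$. Moreover,
\[
m(\lambda)\le\sqrt{\lambda/2\pi}+0.03\min\{1,\sqrt\lambda\}.
\]
\end{lemma}

\begin{proof}
Let $k=\lfloor\lambda\rfloor$. Then $m(\lambda)\lambda^{\beta-1}=e^{-\lambda}\lambda^{k+\beta}/k!\le a_k:=((k+\beta)/e)^{k+\beta}/k!$. By concavity of the logarithm,
\[
\ln\frac{a_{k+1}}{a_k}=\int_{k+\beta}^{k+\beta+1}\ln s\,ds-\ln(k+1)\le\ln\frac{k+\beta+1/2}{k+1}\le0 .
\]
So $a_k\le a_0$, which is the first claim.

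Now let $\beta=1/2$. Stirling's formula gives $a_k\to(2\pi)^{-1/2}$, and
\[
\ln\frac{a_k}{a_{k+1}}=-\int_0^{1/2}\ln\Bigl(1-\frac{s^2}{(k+1)^2}\Bigr)ds\le\frac1{24(k+\frac12)(k+\frac32)} .
\]
Summing gives $\sqrt{2\pi}\,a_k\le e^{1/(24k+12)}\le1+1/(24k+11)$. For $k\ge1$, the excess $m(\lambda)-\sqrt{\lambda/2\pi}$ is thus at most $\sqrt{(k+1)/2\pi}\,/(24k+11)<0.02$. For $k=0$, it is at most $((2e)^{-1/2}-(2\pi)^{-1/2})\sqrt\lambda<0.03\sqrt\lambda$.
\end{proof}

\begin{lemma}[The Gaussian function]\label{lem:f}
The function $\eta(s)=sf'(s)/f(s)$ decreases strictly from $1$ to $0$ on $(0,\infty)$, and
\begin{equation}\label{eq:tangent}
f(t)\le f(s)(t/s)^{\eta(s)}\qquad\text{for all }s,t>0 .
\end{equation}
For $\alpha\in[0,1/2)$, the function $g_\alpha$ is continuously differentiable, and \eqref{eq:gamma} holds.
\end{lemma}

\begin{proof}
We have $f'=\Phi'/\Phi$ and $f''=-f'(s+f')$. So $(sf')'=Ef'$ with $E(s)=1-s^2-sf'(s)$. From $f'\le2\Phi'$ we get $f'(s+f')\le2s\Phi'(s)+2/\pi<2$. Hence
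\[
-E'(s)=2s+f'-sf'(s+f')>0 .
\]
Thus $\eta(s)=\int_0^sEf'\big/\int_0^sf'$ is a running weighted average of a strictly decreasing function with $E(0)=1$. It therefore decreases strictly from $1$. It tends to $0$ because $sf'(s)\to0$ and $f(s)\to\ln2$.

So $\ln f$ is a concave function of $\ln s$ with slope $\eta$, which gives \eqref{eq:tangent}. The two pieces of $g_\alpha$ have the same value and slope at $s_\alpha$. By \eqref{eq:tangent} and the concavity of $f$, we have $f(t)\le g_\alpha(t)\le tf'(0)=t\sqrt{2/\pi}$. For a standard normal $W$,
\begin{equation}\label{eq:absW}
t^2/2+f(t)=\ln\EE e^{t|W|}\ge t\sqrt{2/\pi}.
\end{equation}
These facts and $\inf_t(t^2/2+u)/(2t)=\sqrt{u/2}$ give \eqref{eq:gamma}.
\end{proof}

Put $\omega_\lambda(\theta)=\inf_b\Lambda_\lambda(\theta,b)$. This function is convex because $\Lambda_\lambda$ is jointly convex. It satisfies $\omega_\lambda(0)=0$ and $\omega_\lambda(\theta)\ge\theta m(\lambda)$.

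\begin{lemma}[Two ways to estimate $R_\alpha$]\label{lem:est}
\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item Fix $\theta>0$ and $b$. Suppose that $\Lambda_\lambda(\theta,b)\le\sum_jc_j\lambda^{\alpha_j}$ for all $\lambda>0$, where the sum is finite, $c_j\ge0$ and $\alpha_j\in[\alpha,1]$. Then $R_\alpha(x,y)\le\bigl(y+\sum_jc_jx^{1-\alpha_j}\bigr)/\theta$.
\item If $w\in[0,1]$ and $w\lambda^{\alpha-1}\le x^{1-\alpha}$, then
\[
R_\alpha(x,y)\ge\inf_{\theta>0}\frac{y+w\,\omega_\lambda(\theta)/\lambda+(1-w)\ln\cosh(\theta/2)}{\theta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\Lambda_\lambda/\lambda\le F(\lambda^{\alpha-1})$, where $F(s)=\sum_jc_js^{(1-\alpha_j)/(1-\alpha)}$ is concave and non-decreasing. Take $\rho=F'(x^{1-\alpha})$ in \eqref{eq:R}, and bound $F$ by its tangent at $x^{1-\alpha}$.

(2) The supremum in \eqref{eq:R} is at least $\omega_\lambda(\theta)/\lambda-\rho\lambda^{\alpha-1}$. Letting the variable of the supremum tend to infinity and using Lemma~\ref{lem:basic}, we see that it is also at least $\ln\cosh(\theta/2)$. Average these two bounds with weights $w$ and $1-w$.
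\end{proof}

\subsection{Case where the order is at least $1/2$}

\begin{proof}[Proof of Theorem~\ref{thm:closed}(1)]
Lemmas~\ref{lem:one} and~\ref{lem:m} give $\Lambda_\lambda(\theta,b_\theta)\le\lambda\theta^2/8+\theta(\beta/e)^\beta\lambda^{1-\beta}$, and $1-\beta\ge\alpha$. Lemma~\ref{lem:est}(1) with $\theta=\sqrt{8y}$ gives the upper bound.

For the lower bound we may assume $y\le1$. Take $\lambda=\beta$ and $w=(\beta x)^{1-\alpha}\le1$. Either $\beta=1-\alpha$ or $\beta x=1$, so $we^{-\beta}=(\beta x/e)^\beta$. Since $m(\beta)/\beta=e^{-\beta}$, Lemma~\ref{lem:est}(2) and \eqref{eq:v} give
\[
R_\alpha(x,y)\ge we^{-\beta}+(1-w)v(y)\ge\bigl(1-\sqrt{ey/2}\bigr)we^{-\beta}+(1-y/2)\sqrt{y/2}.
\]
Here we used $e^\beta\le\sqrt e$ and $(1-y/2)\sqrt{y/2}\le v(y)\le\sqrt{y/2}$. Both coefficients are at least $1-1.2\sqrt y$.
\end{proof}

\subsection{Case where the order is below $1/2$}

\begin{proof}[Proof of Theorem~\ref{thm:closed}(2)]
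\emph{Upper bound.} We have $\sqrt{\lambda/2\pi}\int_0^\theta e^{-\lambda s^2/8}ds=2\Phi(\theta\sqrt\lambda/2)-1$ and $\min\{1,\sqrt\lambda\}\le\lambda^\alpha$. So Lemmas~\ref{lem:one} and~\ref{lem:m} give
\[
\Lambda_\lambda(\theta,b_\theta)\le\lambda\theta^2/8+f(\theta\sqrt\lambda/2)+0.03\,\theta\lambda^\alpha .
\]
Let $t>0$, $\theta=2t\sqrt x$, $s=\min\{t,s_\alpha\}$ and $\alpha'=\eta(s)/2\in[\alpha,1/2)$. Either $s=t$ or $\alpha'=\alpha$, so \eqref{eq:tangent} gives
\[
f(\theta\sqrt\lambda/2)=f(t\sqrt{x\lambda})\le g_\alpha(t)(x\lambda)^{\alpha'} .
\]
By Lemma~\ref{lem:est}(1),
\[
R_\alpha(x,y)\le\frac{y+xt^2/2+xg_\alpha(t)}{2t\sqrt x}+0.03\,x^{1-\alpha}.
\]
Taking the infimum over $t$ proves the inequality.

\emph{Sharpness.} Take a sequence $(x,y)\to(0,0)$ and put $u=y/x$. Passing to a subsequence, we may assume $u\to u_0\in[0,\infty]$. Since $x^{1-\alpha}=o(\sqrt x)$, it suffices by \eqref{eq:gamma} to prove $R_\alpha(x,y)\ge(1-o(1))\sqrt x\,\gamma_\alpha(u)$. We use Lemma~\ref{lem:est}(2) in each of three cases.

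If $u_0=0$, take $w=1$ and $\lambda=1/x$. By Stirling's formula, $R_\alpha\ge m(\lambda)/\lambda\sim\sqrt{x/2\pi}$. If $u_0=\infty$, take $w=0$, which gives $R_\alpha\ge v(y)\sim\sqrt{y/2}$. In both cases the claim follows from \eqref{eq:gamma}.

Now let $0<u_0<\infty$. The infimum defining $\gamma_\alpha(u_0)$ is attained at some $t_0\in(0,\infty)$. Put $s=\min\{t_0,s_\alpha\}$ and $p=(s/t_0)^2\le1$, and take $\lambda=p/x$ and $w=p^{1-\alpha}$. Substituting $\theta=2t\sqrt x$, we obtain
\begin{equation}\label{eq:Ax}
\frac{R_\alpha(x,y)}{\sqrt x}\ge\inf_{t>0}\frac{A_x(t)+u}{2t},\qquad
A_x(t)=p^{-\alpha}\omega_{p/x}(2t\sqrt x)+(1-w)\frac{\ln\cosh(t\sqrt x)}{x}.
\end{equation}

To find the limit of $A_x$, let $W_\lambda=(N-\lambda)/\sqrt\lambda$ with $N\sim\Poi_\lambda$. For $a\ge0$,
\[
\omega_\lambda(2a/\sqrt\lambda)=\inf_{c\in\RR}\ln\EE\,e^{a|W_\lambda|+cW_\lambda}.
\]
As $\lambda\to\infty$, the moment generating function of $W_\lambda$ converges everywhere to that of a standard normal $W$. So the convex functions of $c$ above converge pointwise to $\ln\EE e^{a|W|+cW}$. This limit is even, convex, and tends to infinity with $|c|$. Hence the infima converge to its value at $c=0$, which is $a^2/2+f(a)$ by \eqref{eq:absW}. With $a=t\sqrt p$, we conclude that
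\[
A_x(t)\to A(t):=t^2/2+p^{-\alpha}f(t\sqrt p).
\]
Each $A_x$ is convex and non-negative, with $A_x(0)=0$. So $A$ is convex, and the convergence is uniform on every interval $[1/T,T]$. For $t\le1/T$, the ratio under the infimum in \eqref{eq:Ax} is at least $uT/2$. For $t\ge T$, it is at least $A_x(T)/(2T)$, whose limit is at least $T/4$. Taking $T$ large gives
\[
\liminf\frac{R_\alpha(x,y)}{\sqrt x}\ge\inf_{t>0}\frac{A(t)+u_0}{2t}.
\]

At $t_0$, the functions $p^{-\alpha}f(t\sqrt p)$ and $g_\alpha(t)$ have the same value, and both have derivative $g_\alpha(t_0)\eta(s)/t_0$. The first-order condition for $t_0$ therefore reads
\[
A(t_0)+u_0=t_0A'(t_0)=2\gamma_\alpha(u_0)t_0 .
\]
By convexity, $A(t)+u_0\ge2\gamma_\alpha(u_0)t$ for all $t>0$. Finally, $\gamma_\alpha$ is concave and hence continuous on $(0,\infty)$, so $\gamma_\alpha(u)\to\gamma_\alpha(u_0)$. This proves the claim.
\end{proof}

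% =========================================================
\section{Proofs of the Remaining Results}\label{app:other}

\begin{proof}[Proof of Corollary~\ref{cor:SW}]
Let $\varepsilon=\sqrt{2x^{1-\alpha}+y/2}$. Since $R_\alpha\le1$, we may assume $\varepsilon<1$. For $\theta=4\varepsilon$,
\[
\min\{\ln2,\theta m(\lambda)\}\le\min\{1,4\lambda\}\le4\lambda^\alpha .
\]
Lemmas~\ref{lem:one} and~\ref{lem:est}(1) give $R_\alpha\le\theta/8+(4x^{1-\alpha}+y)/\theta=\varepsilon$.

Since $\kappa^*\ge1$, the value of \eqref{eq:SW} exceeds $1$ if $n\le2$. It also exceeds $1$ if $\kappa^*=n$. In the remaining case, $n\ge3$ and $\kappa^*$ is the infimum over $\alpha<1$. Taking $H=H_\alpha(Q)$ and optimizing, our bound is at most $\sqrt{(4\kappa^*+L)/2n}$. This is smaller than \eqref{eq:SW}, because $3\ln n+\ln(2\pi)>4$ and $L\le\ln(1/\delta_1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:length}]
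Let $n_\circ$ be the claimed main term. Fix $c>0$ and put $n=\lceil cn_\circ\rceil$. Then $x\to0$, $y/x=Le^{-H}\to0$, and $y=O(\varepsilon^2e^{-H})=o(\varepsilon^2)$. Theorem~\ref{thm:closed} and \eqref{eq:gamma} give
\[
R_\alpha(x,y)/\varepsilon\to c^{-\min\{1/2,\,1-\alpha\}} .
\]
The function $R_\alpha$ is non-decreasing in both arguments, so the bound is non-increasing in the data length. For $c>1$, the upper bound of Theorem~\ref{thm:main} therefore gives $n_\alpha\le n$ eventually. For $c<1$, its lower bound gives $n_\alpha>n$ eventually.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nfl}]
Put $K=e^H$. Let $U(Q)=\sum_zQ(z)(1-Q(z))^n$ be the probability that $X$ is not among $X_1,\dots,X_n$.

The algorithm that memorizes the observed labels and guesses uniformly elsewhere has error $(1-1/|\mathcal Y|)U(Q)$. Since $\lambda^\beta e^{-\lambda}\le(\beta/e)^\beta$ and $1-\beta\ge\alpha$,
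\[
U(Q)\le\sum_zQ(z)e^{-nQ(z)}\le\Bigl(\frac\beta{en}\Bigr)^\beta\sum_zQ(z)^{1-\beta}\le\Bigl(\frac{\beta x}e\Bigr)^\beta .
\]

Conversely, let $Q$ have finite support, and draw the values of $h_0$ on the support independently and uniformly. On an unseen input, every algorithm errs with probability $1-1/|\mathcal Y|$. So some $h_0$ forces error at least $(1-1/|\mathcal Y|)U(Q)$.

It remains to choose $Q$. Let $w=(\beta x)^{1-\alpha}\le1$. Give $Q$ exactly $k=\lfloor(1-K^{\alpha-1})wn/\beta\rfloor$ symbols of mass $\beta/n$, and put the remaining mass on one symbol. Then
\[
\sum_zQ(z)^\alpha\le(1-K^{\alpha-1})K^{1-\alpha}+1=K^{1-\alpha},
\]
so $H_\alpha(Q)\le H$. Moreover, $wn/\beta=K(\beta x)^{-\alpha}\ge K$, $\beta/n\le1/K$ and $\beta\le1$. Hence, as $K\to\infty$, uniformly in $n$,
\[
U(Q)\ge\frac{k\beta}n\Bigl(1-\frac\beta n\Bigr)^n=(1-o(1))\,we^{-\beta}=(1-o(1))\Bigl(\frac{\beta x}e\Bigr)^\beta.\qedhere
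\]
\end{proof}

\end{document}
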